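\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\E{{\mathbb E}}
\newcommand\e{{\varepsilon}}
\newcommand\oQ{{\overline{Q}}}
\newcommand\cB{{\mathcal B}}
\newcommand\cL{{\mathcal L}}
\newcommand\cM{{\mathcal M}}
\newcommand\ra{{\mathrm a}}
\newcommand\rb{{\mathrm b}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{Sharp Threshold for Market-Order Manipulation in the Market-Making Problem with Alpha Signal and in a Class of Transient Impact Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
\begin{minipage}{0.9\textwidth}
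\noindent\textbf{Abstract:} We study a trader who pays a proportional cost, respects a position limit, and moves the price through a linear impact kernel. The kernel is a mixture of exponentials whose rising components are faster than its decaying ones. We find the exact cost below which a round trip of market orders can be profitable. In that regime we compute the optimal profit rate and prove that strategies approaching it become periodic oscillations between the position limits. The proof rests on the monotonicity of an effective holding time. The class contains the market making model with an alpha signal and equal buy and sell impacts. For a fast signal and a cost below the threshold, periodic manipulation is optimal to leading order even when limit orders are available. For a cost strictly above it, the value converges to the solution of a finite system. The quasi-variational inequality that has been solved numerically for this model omits the impact of the market maker's own orders. At the parameters of that computation, the value is at most $0.36$ without this impact and lies between $6.2$ and $7.1$ with it.
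\medskip

\noindent\textbf{Keywords:} price manipulation, transient impact, bid--ask spread, market making, impulse control, periodic optimizers.
\end{minipage}
\end{center}

\newpage
\section{Introduction}

A model of optimal trading has to say how orders affect later prices. A basic test of such a model is whether it admits price manipulation: a sequence of trades that starts and ends with no position and has a positive expected profit \cite{hubermanstanzl}. Two frictions work against a manipulator:
\begin{itemize}
\item Proportional cost --- each unit traded by a market order costs $\Upsilon>0$, the half-spread plus a fee.
\item Position limit --- the inventory must stay in an interval $[-\oQ,\oQ]$.
\end{itemize}

The classical theory leaves both out. If a unit order has shifted the price by $G(t)$ after time $t$, manipulation is absent exactly when $G(|t|)$ is conditionally positive definite; see \cite{gatheral, alfonsischiedslynko, gatheralschiedslynko}. Every kernel that rises above its initial value fails this test. With the two frictions, the question becomes a nonconvex optimization problem. A spread is known to remove manipulation in particular settings \cite{fruth, curato, schneiderlillo}. Recent work treats manipulation under nonlinear impact \cite{lee} and finds manipulation cycles in simulated markets \cite{zhou}. We know of no exact criterion, with both frictions, for a class of kernels that rise and then decay.

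Rising kernels appear when order flow predicts prices; for manipulation in models driven by order flow, see \cite{alfonsiblanc}. An example is the extension of classical market making \cite{avellanedastoikov} by an alpha signal \cite{carteawang}. Meteykin \cite{meteykin} proposes an implicit scheme for a Hamilton--Jacobi--Bellman quasi-variational inequality (HJBQVI) associated with this model. In the model as stated there, all market orders move the signal, including those of the market maker. The intervention operator of the HJBQVI, however, leaves the signal unchanged. This raises the question of what the optimal strategy of the stated model is.

In this paper, we solve the manipulation problem for mixtures of exponentials whose rising components are faster than their decaying ones. The class includes the kernel of the alpha signal model and kernels that rise and then decay as a power law. Without an inventory penalty, manipulation by market orders is impossible on every horizon if and only if
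\begin{equation*}
\Upsilon\ \geq\ \oQ\,\sup_{s>0}\sum_{n\geq0}(-1)^n\big(G((n+1)s)-G(ns)\big).
\end{equation*}
When this fails, the optimal profit rate is reached by reversing the full position at equal time intervals, and all asymptotically optimal strategies behave in this way. A quadratic inventory penalty is also covered.

We then return to the market maker. For equal buy and sell impacts and a fast signal, we determine the value to leading order on either side of the threshold. For unequal impacts, we find exactly when the value is finite. With Brownian noise but no external orders and no inventory penalty, we solve the long-run problem in closed form. This extends the threshold rule of \cite{lataillade} to a trader who moves the signal.

For increasing kernels in our class and positions restricted to $\pm\oQ$, the manipulation problem is a one-dimensional Ising model with competing interactions. Periodic ground states of such models are known from reflection positivity \cite{gll06, gll09}; see also \cite{muller, betermin}. That method needs exponential weights of one sign, which a kernel that rises and decays does not have. We use a different tool. To each strategy and each decay rate we assign the holding time of the periodic strategy with the same gain per unit traded, and we prove that this time is nonincreasing in the rate.

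\section{Model}

We use the model and notation of \cite{meteykin}. A filtered probability space carries a Brownian motion $W$ and independent Poisson processes $\bar M^{\ra},\bar M^{\rb}$ with intensities $\lambda^{\ra},\lambda^{\rb}\geq0$. They count external market buy and sell orders. Put $\lambda=\lambda^{\ra}+\lambda^{\rb}$ and $\bar M=\bar M^{\ra}+\bar M^{\rb}$.

The market maker decides predictably whether to post a unit limit order on each side. A posted order is filled by an opposite external order and earns the half-spread $\Delta\geq0$. The processes $N^{\ra},N^{\rb}$ count filled sell and buy orders. At stopping times the market maker may also send unit market orders at cost $\Upsilon=\Delta+\e$, where $\e>0$. The processes $M^{\ra},M^{\rb}$ count these buys and sells. Simultaneous market orders must have the same direction. We write
\begin{equation*}
Q=N^{\rb}-N^{\ra}+M^{\ra}-M^{\rb},\qquad N=N^{\ra}+N^{\rb},\qquad M=M^{\ra}+M^{\rb}.
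\end{equation*}
A control $\nu$ is admissible if $\E M_T<\infty$ and $|Q|\leq\oQ$ after every order, where $\oQ$ is a positive integer.

The midprice is a martingale plus $\sigma\int\alpha_t\,dt$, and
\begin{equation}\label{signal}
d\alpha_t=-k\alpha_t\,dt+\rho\,dW_t+\gamma^{\ra}(d\bar M^{\ra}_t+dM^{\ra}_t)-\gamma^{\rb}(d\bar M^{\rb}_t+dM^{\rb}_t),
\end{equation}
with $\sigma,k,\rho,\gamma^{\ra},\gamma^{\rb}>0$. The initial signal and inventory are zero. Integration by parts gives the expected profit, with penalties $\phi,\psi\geq0$, as
\begin{equation*}
J(\nu)=\E\bigg[\int_0^T(\sigma\alpha_tQ_t-\phi Q_t^2)\,dt+\Delta N_T-\Upsilon M_T-\Upsilon|Q_T|-\psi Q_T^2\bigg].
\end{equation*}
Here and below $\Delta N_T$ is the product of $\Delta$ and $N_T$.

Let $v=\sup_\nu J(\nu)$. Let $v^0$ be the same supremum when $dM^{\ra}$ and $dM^{\rb}$ are deleted from (\ref{signal}). Under (\ref{signal}), a market buy takes the state $(\alpha,q)$ to $(\alpha+\gamma^{\ra},q+1)$. In the HJBQVI of \cite{meteykin} it takes the state to $(\alpha,q+1)$, so that equation corresponds to $v^0$.

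Except in Proposition \ref{finiteness}, we assume $\gamma^{\ra}=\gamma^{\rb}=\gamma$. Then, for almost every $t$,
\begin{equation}\label{general_signal}
\sigma\alpha_t=\sigma Z_t+\int_{[0,t)}G'(t-r)\,dY_r,\qquad Z_t=\rho\int_0^te^{-k(t-r)}dW_r,
\end{equation}
where $Y=\bar M^{\ra}-\bar M^{\rb}+M^{\ra}-M^{\rb}$ is the signed order flow and
\begin{equation}\label{exp_kernel}
G(t)=\kappa(1-e^{-kt}),\qquad \kappa=\sigma\gamma/k.
\end{equation}
We allow the following more general kernels in (\ref{general_signal}).

\begin{definition}
A kernel $G$ is single-crossing if
\begin{equation*}
G(t)=\int_{(0,\infty)}(1-e^{-pt})\,\mu(dp),
\end{equation*}
where $\mu$ is a signed measure of finite total variation $\|\mu\|$ and, for some $p_0\geq0$, it is nonpositive on $(0,p_0)$ and nonnegative on $(p_0,\infty)$.
\end{definition}

Besides (\ref{exp_kernel}), examples are, up to an additive constant,
\begin{equation*}
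c_1e^{-p_1t}-c_2e^{-p_2t}\qquad\text{and}\qquad c_1(1+t)^{-p_1}-c_2(1+t)^{-p_2},
\end{equation*}
with $c_1,c_2\geq0$ and $0<p_1<p_2$. In all cases $\int_0^\infty|G'|\,dt\leq\|\mu\|$.

\begin{definition}
A round trip on $[0,T]$ is a right-continuous function $q:\mathbb R\to[-\oQ,\oQ]$ that vanishes outside $[0,T)$ and is constant between finitely many jumps $e_i$ at increasing times $t_i$. Its volume is $V(q)=\sum_i|e_i|$, and its profit is
\begin{equation*}
\Pi(q)=-\sum_{i<j}e_ie_jG(t_j-t_i)-\Upsilon V(q)-\phi\int q^2dt.
\end{equation*}
It is a price manipulation if $\Pi(q)>0$.
\end{definition}

The first term equals $\int q(t)\int_{[0,t)}G'(t-r)\,dq(r)\,dt$, the gain from the price moves caused by the trader. It also equals $-\frac12\sum_{i,j}e_ie_jG(|t_i-t_j|)$, which is minus the usual transient impact cost \cite{alfonsischiedslynko}. Since $\sum_ie_i=0$, this last expression is unchanged when a constant is added to $G$. The normalization $G(0)=0$ is therefore no restriction for round trips.

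\section{Effective holding time}

For a nonzero round trip $q$ and $p>0$, let
\begin{equation*}
I_q(p)=\frac12\sum_{i,j}e_ie_je^{-p|t_i-t_j|}.
\end{equation*}
This is the gain under the kernel $1-e^{-pt}$, so the first term of $\Pi(q)$ is $\int I_q\,d\mu$. Termwise integration gives
\begin{equation}\label{laplace}
\begin{gathered}
I_q(p)=\frac{p^2}{2}\int_0^\infty e^{-pr}D_q(r)\,dr,\\
D_q(r)=\int\big(q(t+r)-q(t)\big)^2dt=\sum_{i,j}e_ie_j\big(r-|t_i-t_j|\big)^+.
\end{gathered}
\end{equation}
Hence $I_q(p)$ is positive and convex in $q$. Since $D_q(r)=2\int q^2dt$ for $r\geq T$, we also have $I_q(p)/p\to\int q^2dt$ as $p\to0$.

\begin{proposition}[Differential inequality]\label{key}
Let $q$ be a nonzero round trip with $|q|\leq1$, and let $F(p)=I_q(p)/V(q)$. Then $0<F(1)<1$ and
\begin{equation*}
F'(1)\leq\big(1-F(1)^2\big)\artanh F(1).
\end{equation*}
\end{proposition}

\begin{proof}
Define
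\begin{equation*}
u(t)=\frac12\int e^{-|t-r|}q(r)\,dr,\qquad w(t)=u'(t)=\frac12\sum_ie_ie^{-|t-t_i|}.
\end{equation*}
The function $w$ is continuous and vanishes at infinity, and $w'=u-q$ away from the jump times. The functions $u+w$ and $u-w$ are the exponential averages of $q$ over the future and over the past. As $q$ has compact support,
\begin{equation}\label{diamond}
|u|+|w|<1.
\end{equation}
Direct computation gives
\begin{equation*}
I_q(1)=\sum_ie_iw(t_i),\qquad
\int w^2dt=\frac14\sum_{i,j}e_ie_j\big(1+|t_i-t_j|\big)e^{-|t_i-t_j|}=\frac{I_q(1)-I_q'(1)}2.
\end{equation*}
In particular $0<F(1)<1$. For $0\leq y<1$ put
\begin{equation}\label{Phi}
\Phi(y)=\frac{y-(1-y^2)\artanh y}{2}=\int_0^yz\artanh z\,dz=\int_0^y\frac{z^2\,dz}{\sqrt{1-y^2+z^2}}.
\end{equation}
The last form follows from the substitution $z=\sqrt{1-y^2}\sinh x$. The assertion is now equivalent to
\begin{equation}\label{energy}
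\int w^2dt\geq V(q)\,\Phi(F(1)).
\end{equation}

Let $\ell$ be the tangent line to the strictly convex function $\Phi$ at $F(1)$. It is increasing, $\ell(0)<0$, and $\ell\leq\Phi$ on $[0,1)$. We claim that, for any times $r_1<\dots<r_n$ and any alternating signs $\eta_1,\dots,\eta_n$,
\begin{equation}\label{alternating}
\sum_j\ell\big(\eta_jw(r_j)\big)\leq\frac12\int w^2dt.
\end{equation}
To deduce (\ref{energy}), apply the claim to the jump times and jumps of the indicator of $\{q>\theta\}$, and integrate over $\theta\in(-1,1)$. The number of jumps integrates to $V(q)$, and $\sum_j\eta_jw(r_j)$ integrates to $I_q(1)$. Since $\ell$ is affine, the left side integrates to $V(q)\ell(F(1))=V(q)\Phi(F(1))$.

It remains to prove (\ref{alternating}). Terms with $w(r_j)=0$ are negative, so it suffices to work on one component $(t_-,t_+)$ of $\{w\neq0\}$. Changing the signs of $q$ and of all $\eta_j$ if necessary, assume $w>0$ there. Terms with $\eta_j=-1$ are then negative. We discard such a term if it is the first or the last one in the component. If any points remain, they consist of a first point $t_*$ with sign $+$, followed by consecutive pairs with signs $(-,+)$.

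\emph{The first point.} Put $y=w(t_*)$ and $u_*=u(t_*)$. On the component,
\begin{equation*}
\big((1+u)^2-w^2\big)'=2w(1+q)\geq0,\qquad \big((1-u)^2-w^2\big)'=-2w(1-q)\leq0.
\end{equation*}
With $B_\pm(z)=\sqrt{(1\pm u_*)^2-y^2+z^2}$, it follows that
\begin{equation*}
w'\leq1+u\leq B_+(w)\ \text{ on }(t_-,t_*),\qquad -w'\leq1-u\leq B_-(w)\ \text{ on }(t_*,t_+).
\end{equation*}
Thus $w^2\geq w^2w'/B_+(w)$ on the first interval, and $w^2\mathbf 1_{\{w'<0\}}\geq-w^2w'/B_-(w)$ on the second. Since $w$ tends to zero at $t_\pm$,
\begin{equation}\label{first_point}
\int_{t_-}^{t_*}w^2dt+\int_{t_*}^{t_+}w^2\mathbf 1_{\{w'<0\}}dt
\geq\int_0^y\bigg(\frac{z^2}{B_+(z)}+\frac{z^2}{B_-(z)}\bigg)dz\geq2\Phi(y)\geq2\ell(y).
\end{equation}
The middle inequality uses the last form of (\ref{Phi}) and the convexity of $x\mapsto(x^2-y^2+z^2)^{-1/2}$ on $(y,\infty)$ for $0\leq z\leq y$. Both points $1\pm u_*$ lie in this interval by (\ref{diamond}).

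\emph{The pairs.} A pair $r<r'$ contributes $2\ell(d/2)$, where $d=w(r')-w(r)$. This is negative if $d\leq0$. Let $d>0$. By (\ref{diamond}), $w'\leq1+u\leq2-w$. Also, $z^2/(2-z)$ is increasing and $z/(2-z)\geq\artanh(z/2)$ on $[0,1]$. Therefore
\begin{equation}\label{pairs}
\int_r^{r'}w^2\mathbf 1_{\{w'>0\}}dt\geq\int_{w(r)}^{w(r')}\frac{z^2\,dz}{2-z}\geq\int_0^dz\artanh\frac z2\,dz=4\Phi(d/2)\geq4\ell(d/2).
\end{equation}

The sets of times used in (\ref{first_point}) and in the different instances of (\ref{pairs}) are disjoint. Adding these inequalities proves (\ref{alternating}).
\end{proof}

Applied to $t\mapsto q(t/p)/\oQ$, the proposition shows that $0<I_q(p)<\oQ V(q)$ for every nonzero round trip. This permits the following definition.

\begin{definition}
The effective holding time $s_q(p)$ of a nonzero round trip $q$ is given by
\begin{equation}\label{holding}
I_q(p)=\oQ\,V(q)\tanh\frac{p\,s_q(p)}2\quad(p>0),\qquad \int q^2dt=\oQ\,V(q)\,\frac{s_q(0)}2.
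\end{equation}
\end{definition}

\begin{theorem}[Monotonicity]\label{monotonicity}
For every nonzero round trip $q$, the function $s_q$ is continuous and nonincreasing on $[0,\infty)$.
\end{theorem}

\begin{proof}
Let $F(p)=I_q(p)/(\oQ V(q))$. Proposition \ref{key} for $q(\cdot/p)/\oQ$ gives $pF'\leq(1-F^2)\artanh F$ at every $p>0$. This says that $s_q(p)=2p^{-1}\artanh F(p)$ has a nonpositive derivative. Continuity at zero follows from $I_q(p)/p\to\int q^2dt$.
\end{proof}

\section{Price manipulation}

Let $G$ be single-crossing. For $s>0$ define
\begin{gather*}
H(s)=\int\tanh\frac{ps}2\,\mu(dp)=\sum_{n\geq0}(-1)^n\big(G((n+1)s)-G(ns)\big),\\
R(s)=\frac{2\oQ\big(\oQ H(s)-\Upsilon\big)}{s}-\phi\oQ^2,\qquad R_*=\max\Big\{0,\ \sup_{s>0}R(s)\Big\}.
\end{gather*}
The two forms of $H$ agree by summing a geometric series. The function $H$ is bounded and continuous, and $H(0+)=0$. Since $\Upsilon>0$, the number $R_*$ is finite, and it is attained if it is positive.

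\begin{proposition}[Periodic strategies]\label{periodic}
Let $q=(-1)^j\oQ$ on $[js,(j+1)s)$ for $j=0,\dots,n-1$, and $q=0$ elsewhere. Then $\Pi(q)\geq nsR(s)-\oQ^2\|\mu\|$.
\end{proposition}

\begin{proof}
Consider the kernel $1-e^{-pt}$, and put $z=e^{-ps}$ and $\tau=\tanh(ps/2)=(1-z)/(1+z)$. The price move still to come after the trade at time $js$ is $(-1)^j\oQ y_j$, where $y_0=1$ and $y_j=2-zy_{j-1}$. Thus $y_j=1+\tau-\tau(-z)^j$ and
\begin{equation*}
I_q(p)=\oQ^2(1-z)\sum_{j<n}y_j=\oQ^2\Big(2n\tau-\tau^2\big(1-(-z)^n\big)\Big).
\end{equation*}
We have $0\leq\tau^2(1-(-z)^n)\leq\tau(1-z)\leq1$. Integrate against $\mu$ and use $V(q)=2n\oQ$.
\end{proof}

\begin{theorem}[Threshold and optimal rate]\label{threshold}
Let $G$ be single-crossing, $\Upsilon>0$ and $\phi\geq0$.
\begin{enumerate}
\item Every round trip on $[0,T]$ satisfies $\Pi(q)\leq R_*T$.
\item If $R_*>0$, then $R$ has a unique maximizer $s_*$, and some integer-valued round trip on $[0,T]$ satisfies $\Pi(q)\geq R_*(T-s_*)-\oQ^2\|\mu\|$.
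\item Price manipulation is impossible on every horizon if and only if
\begin{equation}\label{criterion}
\Upsilon\geq\oQ\,\sup_{s>0}\Big(H(s)-\frac{\phi s}2\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=(\phi\oQ^2+R_*)/(2\oQ)$. For $q\neq0$ let $s=s_q(p_0)$. By (\ref{holding}),
\begin{equation}\label{deficit}
R_*T-\Pi(q)=\frac{R_*}{\oQ^2}\int_0^T(\oQ^2-q^2)\,dt+V(q)\,(d_1+d_2+d_3),
\end{equation}
where
\begin{gather*}
d_1=\Upsilon+\beta s-\oQ H(s),\qquad d_2=\beta\big(s_q(0)-s\big),\\
d_3=\oQ\int\Big(\tanh\frac{ps}2-\tanh\frac{p\,s_q(p)}2\Big)\mu(dp).
\end{gather*}
We have $d_1\geq0$ because $R(s)\leq R_*$, and $d_2\geq0$ by Theorem \ref{monotonicity}. By the same theorem, the integrand in $d_3$ is nonpositive for $p<p_0$, zero at $p_0$, and nonnegative for $p>p_0$. This is the sign pattern of $\mu$, so $d_3\geq0$. Statement 1 follows.

Let $R_*>0$. A maximizer of $R$ minimizes $\Upsilon+\beta s-\oQ H(s)$. It is therefore a zero of
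\begin{equation*}
\big(\oQ H'(s)-\beta\big)\cosh^2\frac{p_0s}2=\frac{\oQ}2\int p\,\frac{\cosh^2(p_0s/2)}{\cosh^2(ps/2)}\,\mu(dp)-\beta\cosh^2\frac{p_0s}2.
\end{equation*}
The ratio in the integral increases in $s$ for $p<p_0$ and strictly decreases for $p>p_0$. Hence both terms on the right are nonincreasing. The second is strictly decreasing if $p_0>0$. The first is strictly decreasing if $p_0=0$, since $\mu\neq0$. So the maximizer is unique. Proposition \ref{periodic} with $s=s_*$ and $n=\lfloor T/s_*\rfloor$ completes statement 2.

Finally, (\ref{criterion}) is equivalent to $R_*=0$, so statement 3 follows from the first two.
\end{proof}

The upper bound holds path by path. It therefore also covers adapted strategies when the unaffected price is a martingale.

\begin{theorem}[Periodicity]\label{periodicity}
Let $G$ be single-crossing and $R_*>0$. Let $q_n$ be round trips on $[0,T_n]$ with $\Pi(q_n)/T_n\to R_*$. Then
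\begin{equation*}
\frac1{T_n}\int_0^{T_n}(\oQ^2-q_n^2)\,dt\to0,\qquad
\frac{V(q_n)}{T_n}\to\frac{2\oQ}{s_*},\qquad
\frac1{T_n}\int\big(q_n(t+s_*)+q_n(t)\big)^2dt\to0.
\end{equation*}
\end{theorem}

\begin{proof}
The first limit follows from (\ref{deficit}). Since $\Pi(q)\leq\oQ\|\mu\|V(q)$, the ratio $V(q_n)/T_n$ is eventually bounded away from zero. Hence $d_1,d_2,d_3\to0$.

The function $\Upsilon+\beta s-\oQ H(s)$ is continuous on $[0,\infty)$, tends to infinity, and vanishes only at $s_*$. Thus $d_1\to0$ gives $s_{q_n}(p_0)\to s_*$, and $d_2\to0$ gives $s_{q_n}(0)\to s_*$. With (\ref{holding}), this proves the second limit.

We next find $p_1>0$ with $s_{q_n}(p_1)\to s_*$. If $p_0>0$, take $p_1=p_0$. Otherwise $\mu\geq0$, and we choose $p_1$ with $\mu([p_1,\infty))>0$. By monotonicity,
\begin{equation*}
d_3\geq\oQ\int_{[p_1,\infty)}\Big(\tanh\frac{p\,s_{q_n}(0)}2-\tanh\frac{p\,s_{q_n}(p_1)}2\Big)\mu(dp),
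\end{equation*}
which excludes limit points of $s_{q_n}(p_1)$ below $s_*$. In both cases, monotonicity now gives $s_{q_n}(p)\to s_*$ on $[0,p_1]$. Therefore
\begin{equation*}
\frac{I_{q_n}(p)}{T_n}\to\frac{2\oQ^2}{s_*}\tanh\frac{ps_*}2,\qquad0<p\leq p_1.
\end{equation*}

The functions $D_{q_n}/T_n$ are bounded by $4\oQ^2$. They are Lipschitz with the bounded constants $2\oQ V(q_n)/T_n$. By (\ref{laplace}), any locally uniform limit point has Laplace transform $4\oQ^2s_*^{-1}p^{-2}\tanh(ps_*/2)$ on $(0,p_1]$. This is the transform of $4\oQ^2s_*^{-1}\operatorname{dist}(r,2s_*\mathbb Z)$, and a Laplace transform is determined by its values on an interval. Hence $D_{q_n}(s_*)/T_n\to4\oQ^2$. The third limit follows from
\begin{equation*}
\int\big(q_n(t+s_*)+q_n(t)\big)^2dt=4\int q_n^2\,dt-D_{q_n}(s_*).\qedhere
\end{equation*}
\end{proof}

The order of the signs of $\mu$ cannot be reversed. For $\mu=\delta_1-\delta_K$ with $K>1$ we have $H<0$, so (\ref{criterion}) holds. Take $\oQ=2$ and $\phi=0$, buy one unit at times $0$ and $h$, and sell one unit at times $L$ and $L+h$. As $K\to\infty$, then $h\to0$ and $L\to\infty$, the profit $I_q(1)-I_q(K)-4\Upsilon$ tends to $2-4\Upsilon$. This is positive for $\Upsilon<1/2$.

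\section{Optimal market making}

We first settle finiteness of the value when the two impacts may differ.

\begin{proposition}[Finiteness]\label{finiteness}
For the signal (\ref{signal}), $v<\infty$ if and only if
\begin{equation}\label{finite}
\sigma\oQ\,|\gamma^{\ra}-\gamma^{\rb}|\,\frac{1-e^{-kT}}k\leq2\Upsilon.
\end{equation}
\end{proposition}

\begin{proof}
With $\bar\gamma=(\gamma^{\ra}+\gamma^{\rb})/2$ and $\delta=(\gamma^{\ra}-\gamma^{\rb})/2$,
\begin{equation*}
\gamma^{\ra}M^{\ra}-\gamma^{\rb}M^{\rb}=\bar\gamma\,(Q+N^{\ra}-N^{\rb})+\delta M.
\end{equation*}
Integration by parts gives $|\int_{[0,t]}e^{-k(t-r)}dQ_r|\leq2\oQ$, and $N\leq\bar M$. Hence, up to a term bounded uniformly in $\nu$,
\begin{equation*}
J(\nu)=\E\int_{[0,T]}\bigg(\sigma\delta\int_r^Te^{-k(t-r)}Q_t\,dt-\Upsilon\bigg)dM_r.
\end{equation*}
Under (\ref{finite}) the bracket is nonpositive. If (\ref{finite}) fails, move $n$ times from $0$ to $\sgn\delta$ and back during $(0,h)$, and then hold $\oQ\sgn\delta$. For each of these $2n$ orders, the bracket is at least $\sigma|\delta|\oQ(e^{-kh}-e^{-kT})/k-\Upsilon$. This is positive for small $h$. Let $n\to\infty$.
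\end{proof}

From now on the signal is (\ref{general_signal}) with a single-crossing kernel. Put
\begin{equation*}
C_1=\lambda\big(\Delta+\Upsilon+2\oQ\|\mu\|\big),\qquad C_2=\frac{\sigma\rho\oQ}{\sqrt{\pi k}}.
\end{equation*}

\begin{proposition}[Bounds on the value]\label{bounds}
For an admissible control $\nu$, the round trip $q=Q\mathbf 1_{[0,T)}$ satisfies
\begin{equation}\label{reduction}
J(\nu)\leq\E\Big[\Pi(q)+\sigma\int qZ\,dt\Big]+C_1T\leq\E\,\Pi(q)+(C_1+C_2)T.
\end{equation}
Moreover,
\begin{equation*}
0\leq v\leq(R_*+C_1+C_2)T,\qquad v^0\leq\big(\lambda\Delta+\lambda\oQ\|\mu\|+C_2\big)T,
\end{equation*}
and $v\geq R_*(T-s_*)-\oQ^2\|\mu\|$ if $R_*>0$.
\end{proposition}

\begin{proof}
Write $Y=Q+(Y-Q)$ in (\ref{general_signal}). The part $Q$ produces the first term of $\Pi(q)$. The part $Y-Q$ has total variation at most $2\bar M_T$, so it contributes at most $2\lambda\oQ\|\mu\|T$ to $J(\nu)$. Further, $V(q)\leq M_T+N_T+|Q_T|$, $\E N_T\leq\lambda T$, and $\E|Z_t|\leq\rho/\sqrt{\pi k}$. This proves (\ref{reduction}), and Theorem \ref{threshold} gives the upper bound on $v$. Doing nothing gives $v\geq0$.

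In the problem defining $v^0$, only external orders enter the signal. Each contributes at most $\Delta+\oQ\|\mu\|$.

Finally, execute a deterministic integer-valued round trip $q$, or its negative, by market orders alone. The two values of $J$ have average $\Pi(q)$, so $v\geq\Pi(q)$. Apply statement 2 of Theorem \ref{threshold}.
\end{proof}

We now let the signal become fast while the impact of an order keeps its size. That is, $G(t)=g(kt)$ with $g$ fixed, $k\to\infty$, and $T,\sigma,\rho,\lambda^{\ra},\lambda^{\rb},\Delta,\e,\phi,\psi,\oQ$ fixed. Let $R_g$ and $s_g$ denote $R_*$ and $s_*$ for the kernel $g$ with $\phi=0$. For (\ref{exp_kernel}) we have $g(t)=\kappa(1-e^{-t})$, and $R_g>0$ exactly when $\kappa\oQ>\Upsilon$.

\begin{theorem}[Fast signal]\label{fast}
Let $g$ be single-crossing and $k\to\infty$. Then $v^0=O(1)$ and $v=kR_gT+O(1)$. If $R_g>0$, then for any controls with $J(\nu)\geq v-o(k)$ the following limits hold in probability:
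\begin{equation*}
\int_0^T(\oQ^2-Q_t^2)\,dt\to0,\qquad\frac{M_T}k\to\frac{2\oQ T}{s_g},\qquad\int_0^{T-s_g/k}\big(Q_{t+s_g/k}+Q_t\big)^2dt\to0.
\end{equation*}
\end{theorem}

\begin{proof}
We have $R_*=(kR_g-\phi\oQ^2)^+$, and $s_*=s_g/k$ when $R_*>0$. Also, $\|\mu\|$ does not depend on $k$. The estimates of $v$ and $v^0$ thus follow from Proposition \ref{bounds}.

Let $q_k(t)=Q_{t/k}\mathbf 1_{[0,kT)}(t)$, and let $\Pi_g$ be the profit for the kernel $g$ with $\phi=0$. The random variable $R_g-\Pi_g(q_k)/(kT)$ is nonnegative by Theorem \ref{threshold}, and its mean tends to zero by (\ref{reduction}). Every subsequence therefore has a further subsequence along which Theorem \ref{periodicity} applies almost surely. It remains to note that $|M_T-V(q_k)|\leq\bar M_T+2\oQ$.
\end{proof}

When $\kappa\oQ<\Upsilon$, limit orders matter at leading order. For integers $q,q'\in[-\oQ,\oQ]$ and a function $f$ of the inventory, define
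\begin{gather*}
c(q,q')=\kappa q'(q'-q)-\Upsilon|q'-q|,\qquad
\cM_xf(q)=\max_{q'}\big\{xq'+c(q,q')+f(q')\big\},\\
\cL f(q)=\lambda^{\ra}\max_l\big\{l\Delta+\cM_\kappa f(q-l)\big\}+\lambda^{\rb}\max_l\big\{l\Delta+\cM_{-\kappa}f(q+l)\big\}-\lambda f(q)-\phi q^2,
\end{gather*}
where $l\in\{0,1\}$ must keep the inventory within its limits. Here $c(q,q')$ is the gain from a block of market orders, and $x$ is a price move still to come. Consider the system of $2\oQ+1$ equations
\begin{equation}\label{limit_system}
\max\Big(\partial_tf+\cL f,\ \max_{q'\neq q}\big\{c(q,q')+f(t,q')\big\}-f(t,q)\Big)=0,\qquad f(T,q)=-\Upsilon|q|.
\end{equation}
A solution is a function that is Lipschitz in $t$ and satisfies the equation for almost every $t$.

\begin{theorem}[Limit for high costs]\label{subcritical}
Let $g(t)=\kappa(1-e^{-t})$ with $0<\kappa\oQ<\Upsilon$. Then (\ref{limit_system}) has a solution, and $v\to f(0,0)$ as $k\to\infty$ for any solution $f$.
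\end{theorem}

\begin{proof}
\emph{Existence.} We have $c(q,q')\leq-(\Upsilon-\kappa\oQ)|q'-q|$. Hence $\cB=(\cM_0)^{2\oQ}$ optimizes over all finite sequences of blocks, and $\cM_0\cB=\cB$. The terminal function is fixed by $\cM_0$, since $c(q,q')-\Upsilon|q'|\leq-\Upsilon|q|$. Indeed, $\kappa q'(q'-q)\leq0$ if $q'$ lies between $0$ and $q$, and $\kappa q'(q'-q)\leq2\Upsilon|q'|$ if $qq'<0$. In the remaining case $|q'|\geq|q|$.

For $\lambda\,\delta t\leq1$, the backward step $f\mapsto\cB(f+\delta t\,\cL f)$ is monotone and commutes with constants. It is therefore nonexpansive in the maximum norm, and all its increments are bounded by $\delta t\,\|\cL f(T,\cdot)\|_\infty$. Take a uniform limit point of the interpolated iterates as $\delta t\to0$. It solves (\ref{limit_system}), because $\cB f\geq f$, with equality wherever the block constraint for $\cB f$ is strict.

\emph{Upper bound.} Put $A_t=\kappa\int_{[0,t]}e^{-k(t-r)}dY_r$, so that $\sigma\alpha=\sigma Z+kA$. The process $Z$ contributes $O(k^{-1/2})$ to $J$. It suffices to consider controls with $J(\nu)\geq0$. Since $k\int_0^T|A|\,dt\leq\kappa(\bar M_T+M_T)$ and $\kappa\oQ<\Upsilon$, these controls have uniformly bounded $\E M_T$. Thus $\E\int_0^T|A|\,dt=O(1/k)$.

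Let $U_t=\cM_{A_t}f(t,\cdot)(Q_t)$, with maximizer $q'_t$. Since $\cM_0f=f$, the gap
\begin{equation*}
\Gamma_{q,q'}(t)=f(t,q)-c(q,q')-f(t,q')
\end{equation*}
is nonnegative. Comparing $q'_t$ with $Q_t$ gives
\begin{equation}\label{gap}
0\leq\Gamma_{Q_t,q'_t}(t)\leq A_t(q'_t-Q_t).
\end{equation}
The process $U$ changes in three ways.
\begin{itemize}
\item Between orders, $U'_t=-kA_tq'_t+\partial_tf(t,q'_t)\leq-kA_tQ_t+\partial_tf(t,q'_t)$ almost everywhere.
\item An own market order $z=\pm1$ raises $U$ by at most $\Upsilon$, since $\cM_{x+\kappa z}f(q+z)\leq\cM_xf(q)+\Upsilon$.
\item At external orders, the jumps of $U$ plus the spread earned have compensator rate at most $\cL f(t,Q_t)+\phi Q_t^2+2\lambda\oQ|A_t|$, since $\cM_xf$ is $\oQ$-Lipschitz in $x$.
\end{itemize}
Initially $U=f(0,0)$, and the choice $q'=0$ gives $U_T\geq-\Upsilon|Q_T|$. Using $\cL f\leq-\partial_tf$, we obtain
\begin{equation*}
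J(\nu)\leq f(0,0)+\E\int_0^T\big|\Gamma'_{Q_t,q'_t}(t)\big|\,dt+O(k^{-1/2}).
\end{equation*}
Each $\Gamma'_{q,q'}$ is bounded and vanishes almost everywhere on $\{\Gamma_{q,q'}=0\}$. By (\ref{gap}), for any $\delta>0$ the expectation is at most a constant times
\begin{equation*}
\sum_{q,q'}\operatorname{Leb}\{t:0<\Gamma_{q,q'}(t)\leq\delta\}+\frac{2\oQ}\delta\,\E\int_0^T|A|\,dt.
\end{equation*}
Letting $k\to\infty$ and then $\delta\to0$ gives $\limsup v\leq f(0,0)$.

\emph{Lower bound.} Define a strategy for the limit system as follows. Post the limit orders that attain the maxima in $\cL f$. Answer each external order by the block that attains $\cM_{\pm\kappa}f$. Whenever the second term of (\ref{limit_system}) vanishes before $T$, execute a maximizing block. Liquidate at $T$.

Each block of the latter kind raises $f(t,Q_t)$ by at least $\Upsilon-\kappa\oQ$. As $f$ is bounded and Lipschitz, the number of blocks between two external orders is bounded by a constant. Credit the strategy with the gains appearing in (\ref{limit_system}). By Dynkin's formula, its expected total is $f(0,0)$.

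In the original model, execute the block that answers an external order at once. Postpone the $j$-th of the other blocks since the last external order, or since time zero, by $jk^{-1/2}$. Post no limit orders while a block is pending, and liquidate and stop if an external order or time $T$ arrives meanwhile. Almost surely this does not happen for large $k$. Successive blocks and external orders are then at least $k^{-1/2}$ apart, except for a block and the order it answers. So each price move is completed, up to a factor $e^{-\sqrt k}$, before the next trade. The payoff without the contribution of $Z$ therefore converges almost surely to the credited total. It is bounded by a constant times $1+\bar M_T$, so $\liminf v\geq f(0,0)$.
\end{proof}

Own impact is still visible in (\ref{limit_system}). At $q=\oQ$, a filled sell order followed by a repurchase gains $\Delta+c(\oQ-1,\oQ)=\kappa\oQ-\e$ over doing nothing. This can be positive although no round trip of market orders is profitable.

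The previous results treat the Brownian noise as an error term. For the kernel (\ref{exp_kernel}) it can be handled exactly. Put $a=\gamma\oQ$ and
\begin{gather*}
m(x)=\frac2{\rho^2}\int_0^\infty e^{-k(2xz+z^2)/\rho^2}dz,\qquad\Theta(b)=\int_{a-b}^{a+b}m(x)\,dx,\\
R_\rho=\sup_{b>0}\frac{2\oQ(\sigma b/k-\Upsilon)}{\Theta(b)}.
\end{gather*}

\begin{theorem}[Noisy signal]\label{noise}
Let $G$ be given by (\ref{exp_kernel}). The supremum $R_\rho$ is attained at a unique $b_*>0$, and
\begin{equation*}
|v-R_\rho T|\leq(C_1+\phi\oQ^2)T+C,
\end{equation*}
where $C$ depends only on $\sigma,k,\rho,\gamma,\Upsilon,\oQ$. If $\lambda=\phi=0$, then $v/T\to R_\rho$ as $T\to\infty$, and the following rule is optimal up to a constant independent of $T$: start by buying $\oQ$, reverse a long position when $\alpha\leq a-b_*$, and reverse a short position when $\alpha\geq b_*-a$.
\end{theorem}

\begin{proof}
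For an adapted integer-valued round trip $q$ with $\E V(q)<\infty$, put
\begin{equation*}
\alpha^q_t=Z_t+\gamma\int_{[0,t]}e^{-k(t-r)}dq(r),\qquad\Lambda(q)=\E\Big[\sigma\int q\,\alpha^q\,dt-\Upsilon V(q)\Big].
\end{equation*}
By (\ref{reduction}), $v\leq\sup\Lambda+C_1T$. Executing $q$ by market orders gives $v\geq\Lambda(q)-(\lambda\kappa\oQ+\phi\oQ^2)T$. It therefore suffices to show that $\sup\Lambda=R_\rho T+O(1)$, and that the stated rule, applied to $\alpha^q$, attains this.

On $[0,T)$, $q$ is the average of $\oQ\sgn(q-\theta)$ over $\theta\in(-\oQ,\oQ)$. Its volume on $(0,T)$ is the average of their volumes. The gain $\sigma\int qZ\,dt+\kappa I_q(k)$ is convex in $q$. At a loss of at most $2\Upsilon\oQ$, we may thus assume $|q|=\oQ$ on $[0,T)$. Then $X=\alpha^q\sgn q$ is an Ornstein--Uhlenbeck process between reversals, and a reversal sends $X$ to $2a-X$. Also, $|X|\leq|Z|+2a$.

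The function $m$ is positive, decreasing and strictly convex, and $\frac12\rho^2m'-kxm=-1$. The substitution $z\mapsto z/x$ shows that $xm(x)$ increases for $x>0$, so $x|m'(x)|\leq m(x)$ there. The derivative $\Theta'(b)=m(a+b)+m(a-b)$ increases strictly to infinity on $[0,\infty)$. Hence $R_\rho$ is positive and attained. The odd function
\begin{equation*}
\chi(y)=2\sigma\oQ y/k-R_\rho\Theta(y)
\end{equation*}
is strictly concave on $[0,\infty)$, where it has the maximum $2\Upsilon\oQ$ at a unique point $b_*$.

Let $h_0'=\sigma\oQ/k-R_\rho m$, so that $h_0(a+y)-h_0(a-y)=\chi(y)$. Define
\begin{equation*}
h(x)=\begin{cases}h_0(x),&x\geq a-b_*,\\ h_0(2a-x)-2\Upsilon\oQ,&x<a-b_*.\end{cases}
\end{equation*}
Then $h$ is $C^1$ and piecewise $C^2$, with bounded derivative. Moreover, $h(2a-x)-h(x)\leq2\Upsilon\oQ$, with equality for $x\leq a-b_*$. The expression
\begin{equation*}
\tfrac12\rho^2h''(x)-kxh'(x)+\sigma\oQ x-R_\rho
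\end{equation*}
vanishes for $x>a-b_*$. At $x=a-y$ with $y>b_*$ it equals $\omega(y)=2kah_0'(a+y)-2\sigma\oQ y$. Since $h$ is $C^1$, we have $\omega(b_*)=\frac12\rho^2\chi''(b_*)\leq0$. For $y\geq b_*$,
\begin{equation*}
\omega'(y)=2kaR_\rho|m'(a+y)|-2\sigma\oQ\leq2kR_\rho m(a+b_*)-2\sigma\oQ\leq-k\chi'(b_*)=0.
\end{equation*}
So the expression is nonpositive everywhere. It\^o's formula for $h(X)$ gives
\begin{equation*}
\Lambda(q)\leq R_\rho T+h(a)-\E h(X_{T-})-2\Upsilon\oQ=R_\rho T+O(1),
\end{equation*}
with equality for the stated rule. That rule is admissible, because the times between its reversals are independent, identically distributed and positive.
\end{proof}

\section{Numerical example}

We evaluate the bounds at the parameters used in \cite{meteykin}:
\begin{gather*}
T=10,\quad\oQ=4,\quad\sigma=0.01,\quad\Delta=\e=0.005,\quad\lambda^{\ra}=\lambda^{\rb}=1,\\
k=200,\quad\rho=1,\quad\gamma=60,\quad\phi=10^{-6},\quad\psi=0.
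\end{gather*}
Here $\kappa\oQ=0.012$ exceeds $\Upsilon=0.01$. For the kernel (\ref{exp_kernel}), the first-order condition for $x=ks_*/2$ gives
\begin{equation*}
\tanh x-\frac{x}{\cosh^2x}=\frac{\Upsilon}{\kappa\oQ},\qquad R_*=\oQ^2\Big(\frac{\sigma\gamma}{\cosh^2x}-\phi\Big).
\end{equation*}
Thus $x\approx2.04$, $s_*\approx0.0204$ and $R_*\approx0.628$. With $C_1=0.078$ and $C_2<0.0016$, Proposition \ref{bounds} yields
\begin{equation*}
6.2\leq v\leq7.1,\qquad v^0\leq0.36.
\end{equation*}
The strategy behind the lower bound posts no limit orders and ignores the signal. It reverses the full position about $490$ times, while $20$ external orders are expected. With $\oQ=3$ instead, $R_*=0$ and the same proposition gives $v\leq0.68$.

As an example of a kernel that rises and decays, take $G(t)=e^{-t}-e^{-2t}$ and $\phi=0$. Then $H(s)=\tanh s-\tanh(s/2)$, and (\ref{criterion}) becomes
\begin{equation*}
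\Upsilon\geq\Big(\frac{\sqrt5-1}2\Big)^{5/2}\oQ\approx0.300\,\oQ.
\end{equation*}
A single purchase followed by a sale is profitable only if $\Upsilon<0.125\,\oQ$. Testing only such trades would therefore understate the required cost by a factor of about $2.4$.

\section{Conclusion}

For single-crossing impact kernels, we found the exact proportional cost that excludes manipulation by market orders under a position limit. When the cost is lower, we obtained the optimal profit rate and showed that asymptotically optimal strategies are periodic. These results follow from the monotonicity of the effective holding time.

In the market making model with an alpha signal, the effect of the market maker's own orders on the signal changes the solution. With equal impacts, a fast signal and $\kappa\oQ>\Upsilon$, it makes periodic manipulation optimal to leading order. With sufficiently unequal impacts, it makes the value infinite. A numerical scheme for this model should therefore include the shift of the signal in its intervention operator.

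We have not treated kernels with other sign patterns, for which the criterion can fail, or the limit of the value at $\kappa\oQ=\Upsilon$.

\end{document}
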